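# Group DRO with Unlabeled Groups: Optimal Approximation Factors Beyond the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Kale and Pensia (2024) study group distributionally robust optimization (DRO) when some groups have no labels and borrow the optimal predictor of another group. They obtain approximation factor 3 for metric losses and leave open losses without symmetry or an approximate triangle inequality.

We determine the optimal factor for every nonnegative continuous loss on compact spaces that vanishes somewhere but not everywhere. The benchmark is the larger of the min-max loss and the worst loss of a borrowed predictor. Our lower bounds apply to improper learners. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we also determine the optimal factor for computing a deterministic predictor in polynomial time with a cost-sensitive ERM oracle. For the zero-one loss **this factor is 5, whereas with unlimited time it is 3**. The gap persists when every borrowed predictor is optimal for the group that borrows it.

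**Keywords:** semi-supervised learning, group DRO, pseudo-labeling, hardness of approximation

## 1. Introduction

Group DRO asks for one predictor whose largest loss over a collection of groups is small. In the semi-supervised model of Awasthi et al. (2024), *dense* groups come with labels and *sparse* groups do not. Each sparse group has a *teacher*: the optimal predictor of some dense group, which is within $\Delta$ of optimal on the sparse group.

Their algorithm fits the teachers' predictions. For a metric loss, its worst-group loss is at most $3\,\mathsf{OPT_L}+2\Delta$, where $\mathsf{OPT_L}$ is the min-max optimum. For symmetric losses that satisfy the triangle inequality up to a factor $c$, the coefficient 3 becomes $c(2c+1)$.

Two questions remain. The first, raised in their conclusion, is what can be done for other losses, such as cost-sensitive, quantile or set-valued losses. The second concerns computation. Their oracle-efficient implementation returns an average of predictors, which for classification is a randomized classifier. Can an efficient learner obtain the same factor with an ordinary classifier?

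We answer both questions. Our results concern losses satisfying Assumption 1 below. Factors are measured against a benchmark $M$ with $\mathsf{OPT_L}\le M\le\mathsf{OPT_L}+\Delta$, and computational lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

1. We give the optimal factor for each loss in three regimes: deterministic predictors, randomized predictors, and deterministic predictors computed in polynomial time. In each regime it is optimal to fit a proxy loss and then apply a fixed rule at every point.
2. For a metric loss, the optimal polynomial-time factor for deterministic predictors is $1+2\rho$, where $\rho\in[1,2]$ measures how well one point can replace a distribution. It is 5 for every finite metric, even when $\Delta=0$.
3. For losses that vanish exactly on correct predictions, a weighted four-point inequality is necessary and sufficient for a finite factor with unlimited time. For finite loss matrices, we give a graph criterion for a finite factor.
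4. The lower bounds for unlimited time persist when each sparse group has a number of labels up to a small multiple of the logarithm of the number of groups.

**Table 1.** Optimal factors for deterministic predictors. The middle column also applies to randomized predictors, with or without a time limit.

| Loss | Unlimited time | Polynomial time |
|---|---|---|
| Zero-one loss, any finite metric, geodesic distance on a sphere | $3$ | $5$ |
| $\lvert a-y\rvert^p$ on $[0,1]$, $0<p\le1$ | $3$ | $1+2^{2-p}$ |
| $\lvert a-y\rvert^p$ on $[0,1]$, $p\ge1$ | $3^p$ | $3^p$ |
| Binary classification with cost ratio $r\ge1$ | $r+2$ | $r+2+2\sqrt r$ |
| Quantile loss on $[0,1]$ with slope ratio $r\ge1$ | $r+2$ | $r+2$ |
| Top-two loss on at least three classes | $\infty$ | $\infty$ |

### 1.1. Related Work

The closest work is Awasthi et al. (2024). Their factor-3 lower bound (Theorem 4) concerns the zero-one loss, and its argument considers only outputs in the hypothesis class. For the squared loss and a general class, their Theorem 13 gives factor 10.

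Wegel et al. (2025) analyze pseudo-labeling for Bregman losses when each task's class contains its Bayes predictor. They also prove a label-complexity lower bound for the zero-one loss. Hoffman et al. (2018) and Balsubramani and Freund (2015) study other ways to combine given predictors using unlabeled data.

Larsen et al. (2024) show that derandomizing supervised multi-distribution learning is hard even when ERM is easy. Their gap is additive and vanishes with the instance size, so it does not exclude any constant factor above 1.

We use the hypergraph coloring theorem of Guruswami and Lee (2018) as a black box. Our random cloning step adapts the sparse incomparability method (Nešetřil and Rödl, 1989; Feder and Vardi, 1998). The form of the result, in which hardness matches the best rounding rule, is inspired by Raghavendra (2008).

### 1.2. Notation

Predictions lie in $\mathcal A$ and labels in $\mathcal Y$.

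**Assumption 1.** *The spaces $\mathcal A,\mathcal Y$ are compact metric spaces, $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is continuous, and $\ell(a_0,y_0)=0<\ell(a_1,y_0)$ for some $a_0,a_1,y_0$.*

This assumption is in force throughout. Finite spaces are allowed, and rescaling $\ell$ does not change any factor. Let $\mathcal P(\mathcal A)$ be the compact space of probability measures on $\mathcal A$ with the weak topology. We extend $\ell$ to it by taking expectations. Let $\mathcal D\subseteq\mathcal P(\mathcal A)$ consist of the finitely supported measures with rational probabilities. We identify $a$ with the point mass $\delta_a$.

An instance has a finite domain $\mathcal X$, a closed class $\mathcal F\subseteq\mathcal A^{\mathcal X}$, and finitely many groups $g\in\mathcal G$ with finitely supported distributions $P_g$ on $\mathcal X\times\mathcal Y$. Write
$$\mathsf{Loss}(f,P_g)=\mathbf E_{P_g}\ell(f(x),y),\qquad L_g^*=\min_{f\in\mathcal F}\mathsf{Loss}(f,P_g).$$
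The regret of $f$ on $g$ is $\mathsf{Loss}(f,P_g)-L_g^*$.

**Setting 1 (Idealized setting).** *Each dense group $g$ has a unique optimal predictor $h_g\in\mathcal F$. The teacher $h_g$ of a sparse group is one of these predictors with least loss on $P_g$. The learner receives the class, all teachers, the dense distributions and the feature marginals of the sparse distributions.*

Let $\Delta$ be the largest regret of $h_g$ on $g$. As in the lower bound of Awasthi et al., a sparse group may have several optimal predictors.

A polynomial-time learner receives the distributions and teachers as tables and outputs a table. It accesses $\mathcal F$ through a *cost-sensitive ERM oracle*, which minimizes $\sum_xc_x(f(x))$ over $f\in\mathcal F$ for given efficiently computable costs $c_x$.

By compactness, for each $\eta>0$ there is a map $a\mapsto[a]$ onto finitely many *representatives* such that
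$$|\ell(a,y)-\ell([a],y)|\le\eta\quad\text{for all }a,y.\tag{1}$$
The same holds on $\mathcal P(\mathcal A)$. When $\mathcal A$ is infinite, statements about running time assume that this map on $\mathcal A$ is efficiently computable for each fixed $\eta$, as rounding to a grid is.

### 1.3. Metrics of Interest

Let $\mathsf{OPT_L}$ and $\mathsf{OPT_R}$ be the min-max loss and min-max regret over $\mathcal F$. Our benchmark is
$$M=\max\Big\{\mathsf{OPT_L},\ \max_g\mathsf{Loss}(h_g,P_g)\Big\}.$$
It satisfies $\max\{\mathsf{OPT_L},\Delta\}\le M\le\mathsf{OPT_L}+\Delta$. In particular, $M=\mathsf{OPT_L}$ when $\Delta=0$.

A factor $\kappa\ge0$ is *attainable* if, for every $\epsilon>0$, some learner guarantees
$$\max_g\mathsf{Loss}(\widehat f,P_g)\le\kappa M+\epsilon\tag{2}$$
with probability at least $2/3$ on every instance. The *optimal factor* is the infimum of the attainable factors. Polynomial running times may depend on $\ell,\kappa,\epsilon$.

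Learners may always use random bits, and $\widehat f$ need not belong to $\mathcal F$. The predictor $\widehat f$ is *deterministic* if it takes values in $\mathcal A$, and *randomized* if it takes values in $\mathcal P(\mathcal A)$.

### 1.4. Why Efficient Learners Lose a Factor of Five

The following informal example motivates the construction.

**Example 1.** Consider binary classification. In each sparse group, the teacher predicts 1 on a region of mass $4b$. These regions overlap, and an unknown classifier predicts 1 on about half of each. Suppose the labels are 1 on that half and fair coins on the other half. Then both the classifier and the teacher have loss about $b$.

Finding such a classifier is a hypergraph coloring problem. An efficient learner cannot avoid predicting the opposite of the teacher on the whole of some region. That group's labels could instead agree with the teacher throughout the region and be fair coins on a separate set of mass $2b$. The teacher would still have loss $b$, but the learner would have loss $5b$.

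If any two regions barely intersect, the unknown classifier can be changed on this region at almost no cost elsewhere. The optimum therefore remains about $b$.

## 2. Structure of the Loss

The optimal factor is determined by a finite experiment involving two predictions and two labels.

**Definition 1 (Scenario).** *A scenario $\pi$ is a finitely supported law of*
$$(D,h,a,y',y)\in\mathcal D\times\mathcal A\times\mathcal A\times\mathcal Y\times\mathcal Y$$
*such that $a$ has conditional law $D$ given $(D,h)$. Its cost is*
$$\mathrm{cost}(\pi)=\max\{\mathbf E\ell(a,y'),\ \mathbf E\ell(h,y'),\ \mathbf E\ell(h,y)\}.$$
*It is pure if $D$ is always a point mass.*

Here $h$ is the teacher's prediction, and $a\sim D$ is the prediction of a fitted mixture. The label $y'$ is a possible truth under which both are good. The label $y$ is the actual truth, under which only the teacher need be good.

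**Definition 2 (Rule).** *A rule is a map $\sigma:\mathcal A\to\mathcal A$, $\sigma:\mathcal A\to\mathcal P(\mathcal A)$, or $\sigma:\mathcal D\to\mathcal A$. The first two types apply to pure scenarios, and the third applies to all scenarios. Put*
$$\mathrm{val}(\sigma,\pi)=\mathbf E\ell(\sigma(D),y).$$
*Let $\kappa(\sigma)$ be the least $\kappa\ge0$ such that $\mathrm{val}(\sigma,\pi)\le\kappa\,\mathrm{cost}(\pi)$ for all applicable $\pi$, or $\infty$ if there is none. Define*
$$\kappa_{\det}=\inf_{\sigma:\mathcal A\to\mathcal A}\kappa(\sigma),\qquad
\kappa_{\rm rand}=\inf_{\sigma:\mathcal A\to\mathcal P(\mathcal A)}\kappa(\sigma),\qquad
\kappa_{\rm poly}=\inf_{\sigma:\mathcal D\to\mathcal A}\kappa(\sigma).$$

These numbers depend only on the loss, and $\kappa_{\rm rand}\le\kappa_{\det}\le\kappa_{\rm poly}$.

**Theorem 3 (Optimal factors).** *Under Assumption 1 and in Setting 1, the optimal factor is:*

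1. *$\kappa_{\det}$ for deterministic predictors with unlimited time;*
2. *$\kappa_{\rm rand}$ for randomized predictors, with either unlimited or polynomial time;*
3. *$\kappa_{\rm poly}$ for deterministic predictors in polynomial time, provided $\mathsf{NP}\not\subseteq\mathsf{BPP}$.*

Theorems 5 and 6 give the two directions.

## 3. Algorithm in the Idealized Setting

For a general loss, the teacher's prediction should not simply be treated as a label. We ask instead whether some label makes both predictions good. For $\theta\in[0,1]$, define
$$\ell_\theta(a,h)=\min_{y'\in\mathcal Y}\big\{\theta\ell(a,y')+(1-\theta)\ell(h,y')\big\}.$$
For a family $\mathbf D=(D_x)_{x\in\mathcal X}$ in $\mathcal D$, and in particular for a deterministic predictor, let
$$\mathsf{Proxy}(\mathbf D,g)=\max_{\theta\in[0,1]}\ \mathbf E_{x\sim P_g}\mathbf E_{a\sim D_x}\ell_\theta(a,h_g(x)).$$
This quantity requires no labels. For a metric, $\ell_\theta=\min\{\theta,1-\theta\}\ell$, so it is half the proxy loss of Awasthi et al.

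**Lemma 4.** *(i) A min-max loss minimizer $f^*\in\mathcal F$ has $\mathsf{Proxy}(f^*,g)\le M$ for every $g$.*

*(ii) Draw $(x,y)\sim P_g$ and then $a\sim D_x$. There is a random label $y'$ such that $(D_x,h_g(x),a,y',y)$ is a scenario of cost at most $\max\{\mathsf{Proxy}(\mathbf D,g),M\}$.*

> **Algorithm 1: Fit the proxy, then apply a rule**
>
> **Require:** an instance and a rule $\sigma$.
> 1. Find a mixture $\nu$ over $\mathcal F$ whose largest proxy loss is nearly minimal. If $\sigma:\mathcal A\to\mathcal A$, search only over single predictors. Otherwise use multiplicative weights.
> 2. Let $D_x$ be the law of $f(x)$ for $f\sim\nu$, rounded to a fixed finite grid.
> 3. Return $\widehat f(x)=\sigma(D_x)$. For a randomized rule, return the mixture $\mathbf E_{a\sim D_x}\sigma(a)$.

**Theorem 5.** *If $\kappa(\sigma)<\infty$, Algorithm 1 attains factor $\kappa(\sigma)$. For rules of the second and third types, it runs in polynomial time.*

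Both statements are proved in Appendix A.

## 4. Lower Bounds

Call a scenario *teacher-optimal* if, almost surely, $h$ minimizes both
$$b\mapsto\mathbf E[\ell(b,y')\mid D,h,a]\qquad\text{and}\qquad b\mapsto\mathbf E[\ell(b,y)\mid D,h].$$
The next theorem, proved in Appendix B, turns a lower bound for pointwise rules into one for arbitrary learners.

**Theorem 6.** *Fix a type of rule and numbers $0\le\kappa<\kappa'<\infty$. Let $\Pi$ be a set of applicable scenarios. Suppose that every rule $\sigma$ of this type satisfies*
$$\mathrm{val}(\sigma,\pi)>\kappa'\mathrm{cost}(\pi)\quad\text{for some }\pi\in\Pi.$$
*Then $\kappa$ is not attainable in the corresponding regime of Theorem 3, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$ for the third regime. If all members of $\Pi$ are teacher-optimal, this holds even for learners required to succeed only when $\Delta=0$.*

Taking $\Pi$ to be all applicable scenarios completes the proof of Theorem 3.

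### 4.1. Metric Losses

Suppose $\ell$ is a metric on $\mathcal A=\mathcal Y$. Define
$$\rho=\sup_{D\in\mathcal D}\ \inf\big\{t\ge0:\ \text{some }z\text{ satisfies }\ell(z,h)\le t\,\mathbf E_{a\sim D}\ell(a,h)\text{ for all }h\big\}.$$

**Theorem 7.** *For a metric loss, $1\le\rho\le2$ and*
$$\kappa_{\rm rand}=\kappa_{\det}=3,\qquad\kappa_{\rm poly}=1+2\rho.$$
*The corresponding lower bounds hold with $\Delta=0$, and hence against $\mathsf{OPT_L}$ itself. Every finite metric has $\rho=2$.*

Awasthi et al. also bound the worst regret by $\mathsf{OPT_R}+2\Delta+2\max_gL_g^*$. Efficient learners with deterministic output must at least double the last coefficient.

**Corollary 8.** *Consider the zero-one loss, and let $C\ge0$ and $0\le c<4$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is $\epsilon>0$ such that no polynomial-time learner with deterministic output guarantees, with probability $2/3$, worst-group regret at most $C(\mathsf{OPT_R}+\Delta)+c\max_gL_g^*+\epsilon$.*

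### 4.2. Losses without Symmetry or the Triangle Inequality

**Proposition 9.** *Suppose $\mathcal A=\mathcal Y$ and $\ell(a,y)=0$ exactly when $a=y$. Then $\kappa_{\rm rand}=\kappa_{\det}=\kappa(\mathrm{id})$. This number is the infimum of $\alpha+\beta+\gamma$ over nonnegative coefficients satisfying*
$$\ell(a,y)\le\alpha\,\ell(a,y')+\beta\,\ell(h,y')+\gamma\,\ell(h,y)\qquad\text{for all }a,h,y',y.\tag{3}$$

For such losses, a member of $\mathcal F$ minimizing the largest proxy loss is optimal by Lemma 4. Improper and randomized outputs do not improve the factor. A symmetric loss with a $c$-approximate triangle inequality satisfies (3) with coefficients $(c^2,c^2,c)$, which recovers the factor $c(2c+1)$.

For finite $\mathcal A$ and $\mathcal Y$, let the *zero graph* be the bipartite graph joining $a$ to $y$ when $\ell(a,y)=0$.

**Proposition 10.** *Let $\mathcal A,\mathcal Y$ be finite. Suppose that each component of the zero graph with at least one edge has a prediction adjacent to all its labels. Then all three factors are finite. Otherwise all three are infinite.*

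In the top-two loss, a prediction is a pair of classes and has zero loss if it contains the label. With at least three classes, the zero graph is connected and no pair covers every label. Thus no learner guarantees loss $O(\mathsf{OPT_L}+\Delta)$.

Appendix C proves the results of Sections 4.1 and 4.2 and computes the rest of Table 1.

## 5. Finitely Many Labels in the Sparse Groups

The finite-sample algorithm of Awasthi et al. uses $O(\log|\mathcal G|)$ labels per sparse group at constant accuracy, in order to select a teacher. Even when teachers are given, this order of labels is necessary to improve on our factors for unlimited time.

**Theorem 11.** *Let $0\le\kappa<\kappa_{\det}$. There are $\epsilon>0$ and $C$ such that the following holds for every $m\ge0$. Any learner with deterministic output that also receives $m$ independent labeled examples from each sparse group violates (2), with probability at least $0.99$, on some instance with $|\mathcal G|\le C^{m+1}$. The same holds for randomized outputs when $\kappa<\kappa_{\rm rand}$.*

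The proof is in Appendix D.

## 6. Conclusion and Future Work

Under Assumption 1, fitting a proxy and applying a pointwise rule gives the best possible factor for unlabeled groups. For the zero-one loss, requiring both efficiency and a deterministic output raises that factor from 3 to 5, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Our lower bounds are worst-case over classes and use many groups with atomic marginals. For nonmetric losses they may have $\Delta>0$, and we have not determined the best factor under the promise $\Delta=0$. Unbounded losses, such as the logarithmic loss, are also outside our results.

## Appendix A. Proofs from Section 3

**Proof of Lemma 4.** For (i), substituting the true label into the definition of $\ell_\theta$ gives
$$\mathbf E\ell_\theta(f^*(x),h_g(x))\le\theta\,\mathsf{Loss}(f^*,P_g)+(1-\theta)\mathsf{Loss}(h_g,P_g)\le M.$$

For (ii), write $h=h_g(x)$. The pair $(a,h)$ takes finitely many values. Let $K\subset\mathbb R^2$ be the compact set of vectors $(\mathbf E\ell(a,y'),\mathbf E\ell(h,y'))$ as $y'$ ranges over functions of $(a,h)$. For every $\theta$,
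$$\min_{z\in K}\{\theta z_1+(1-\theta)z_2\}=\mathbf E\ell_\theta(a,h)\le\mathsf{Proxy}(\mathbf D,g).$$
By the minimax theorem, some point of $\mathrm{conv}\,K$ has both coordinates at most $\mathsf{Proxy}(\mathbf D,g)$. Define $y'$ using the corresponding finite mixture of functions. Also $\mathbf E\ell(h,y)\le M$. Finally, $(D_x,h)$ is a function of $x$, so $a$ has the required conditional law. ∎

**Proof of Theorem 5.** Fix $\eta>0$. For a rule $\mathcal A\to\mathcal A$, Lemma 4(i) shows that Step 1 can find a predictor with all proxy losses at most $M$.

For the other types, consider a game between a player choosing $f\in\mathcal F$ and an opponent choosing $(g,\theta)$, with $\theta$ in an $\eta$-grid. The payoff is $\mathbf E_{x\sim P_g}\ell_\theta(f(x),h_g(x))$. By (1), the integrand can be replaced, up to $O(\eta)$, by an entry of a fixed rational table. A best response to a mixed strategy is then one oracle call, and it has payoff at most $M+O(\eta)$ by Lemma 4(i).

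Run multiplicative weights for the opponent. Its average regret over $T$ rounds with $J$ actions is $O(\sqrt{\log J/T})$ (Freund and Schapire, 1999). After $T=O(\eta^{-2}\log(|\mathcal G|/\eta))$ rounds, the uniform mixture $\nu$ of the responses has payoff at most $M+O(\eta)$ against every action. Since $\ell_\theta$ is 1-Lipschitz in $\theta$, all its proxy losses are at most $M+O(\eta)$.

In Step 2, move each atom to its representative. Then round probabilities to a fixed denominator, with total variation error at most $\eta$. Point masses remain point masses, and each proxy loss changes by $O(\eta)$. The resulting $D_x$ lie in a finite set depending only on $\ell$ and $\eta$. The required values of $\sigma$ therefore form a constant-size table.

Apply the definition of $\kappa(\sigma)$ to the scenario of Lemma 4(ii). This gives
$$\mathsf{Loss}(\widehat f,P_g)\le\kappa(\sigma)\big(M+O(\eta)\big).$$
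For a randomized rule, first replace $D_x$ by $\delta_a$ in that scenario. The new scenario is pure, has the same cost, and has value $\mathsf{Loss}(\widehat f,P_g)$. Taking $\eta$ small proves (2). ∎

## Appendix B. Proof of Theorem 6

Let $\mathcal O$ be the range space of the rules, either $\mathcal A$ or $\mathcal P(\mathcal A)$.

### B.1. Reduction to Finitely Many Scenarios

**Lemma 12.** *There are numbers $0<u<\ell(a_1,y_0)$ and $U>\kappa u$, and scenarios $\pi_1,\dots,\pi_I$, such that*
$$\mathrm{cost}(\pi_i)\le u\ \text{ for all }i,\qquad\max_i\mathrm{val}(\sigma,\pi_i)\ge U\ \text{ for all rules }\sigma.$$
*Their probabilities $\pi_i(D,h)$ are rational. They are pure, or teacher-optimal, whenever all members of $\Pi$ are.*

**Proof.** The space of rules is a product of copies of $\mathcal O$, so it is compact by Tychonoff's theorem. The map $\sigma\mapsto\mathrm{val}(\sigma,\pi)$ is continuous because it involves finitely many coordinates. The open sets
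$$\{\sigma:\mathrm{val}(\sigma,\pi)>\kappa'\mathrm{cost}(\pi)+\gamma\},\qquad\pi\in\Pi,\ \gamma>0,$$
cover this space. Take a finite subcover, and let $\gamma$ be its smallest margin. Choose $u_0>0$ smaller than $\gamma/\kappa'$, $\ell(a_1,y_0)$ and every positive cost in the subcover.

Keep the scenarios of cost zero. Replace each other $\pi$ by a mixture that follows $\pi$ with probability $u_0/\mathrm{cost}(\pi)$ and otherwise equals $(\delta_{a_0},a_0,a_0,y_0,y_0)$. All costs are now at most $u_0$. Since losses are nonnegative, every rule has value at least $\kappa'u_0$ on some scenario.

Finally, perturb the laws of $(D,h)$ to rational laws with the same supports, by at most $\zeta$ in total variation. Keep the conditional laws fixed. Costs and values change by at most $\zeta$. For small $\zeta$, take $u=u_0+\zeta$ and $U=\kappa'u_0-\zeta$. Both modifications preserve purity and teacher-optimality. ∎

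Set $\epsilon=(U-\kappa u)/4$. Choose a rational $\eta\in(0,1)$ small enough that
$$\frac{(1-\eta)(U-\eta)}2>\kappa\Big(\frac u2+\eta\Big)+\epsilon,\qquad\frac u2+\eta<\frac{\ell(a_1,y_0)}2.\tag{4}$$
Let $q$ be the number of representatives of $\mathcal O$ in (1), and fix an integer $Q\ge2/\eta$.

Call the distributions $D$ occurring in $\pi_1,\dots,\pi_I$ *types*. Let $k$ be a common denominator of their probabilities. In the first two regimes all types are point masses, and we take $k=1$. In the third we take $k\ge2$. Put $w=Qk$. All these numbers are constants.

### B.2. The Learner's Input

Let $H=(V,E)$ be a $w$-uniform hypergraph. Call it *balanced* if some coloring $\chi:V\to[k]$ uses each color at least $Q-1$ times on every edge. Call it *uncolorable* if every coloring with $q$ colors has a monochromatic edge.

**Theorem 13 (Guruswami and Lee, 2018).** *For all constants $Q,k\ge2$ and $q$, it is NP-hard to distinguish balanced $Qk$-uniform hypergraphs from uncolorable ones.*

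We construct an input from $H$ without using any coloring.

**One block.** Create a *core point* $(D,v,j)$ for each type $D$, vertex $v$ and index $j\in[n]$, where $n$ is chosen below.

A *template* consists of an index $i\in[I]$ and an edge $e_D$ for each type $D$. Its *slots* are the triples $(D,h,v)$ with $\pi_i(D,h)>0$ and $v\in e_D$. The number $N_0$ of templates is polynomial in the size of $H$. The number of slots in a template is at most a constant $W$.

To make a sparse group from a template, choose a uniformly random injective map from its slots to $[n]$. If slot $(D,h,v)$ receives index $j$, give the point $(D,v,j)$ mass
$$\frac{\pi_i(D,h)}{2w},$$
and let the group's teacher predict $h$ there. These points are distinct and have total mass $1/2$. Make $Bn$ independent groups from each template, where
$$B=2W(2q)^W,\qquad n=100N_0^2B^2W^6.$$

**Lemma 14.** *With probability at least $0.98$, both of the following hold.*

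*(a) Any two of these groups share at most two core points.*

*(b) For every template and every choice of a set of at least $n/q$ indices for each slot, some group made from the template has all its indices in the chosen sets.*

**Proof.** Condition on one group. Three specified slots of another group all receive indices used by the first with probability at most $(W/n)^3$. There are at most $W^3$ triples of slots and $(N_0Bn)^2$ pairs of groups. So (a) fails with probability at most $N_0^2B^2W^6/n=0.01$.

For (b), fix the template and the sets. Since $n/q-W\ge n/(2q)$, one group has all its indices in the sets with probability at least $(2q)^{-W}$. All $Bn$ groups fail with probability at most $e^{-2Wn}$. A union bound over templates and sets gives $N_02^{Wn}e^{-2Wn}\le N_0e^{-n}<0.01$. ∎

**The full input.** A block has $N=N_0Bn$ sparse groups. Take $R=5N$ disjoint copies of it. For each sparse group $g$, add two private points $s_g,t_g$. Put the remaining mass $1/2$ of $g$ on $s_g$, always with label $y_0$.

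Complete the teacher $h_g$ as follows. It equals $a_0$ on $s_g$, on $t_g$ and on all core points outside $g$. It equals $a_1$ on all other private points. Add a dense group with mass $\eta$ on $(t_g,y_0)$ and mass $1-\eta$ on $(s_g,y_0)$.

Let $\mathcal F_0$ consist of the functions that equal $a_0$ on every $s_g$, equal $a_1$ on every $t_g$, and take arbitrary core values among the finitely many predictions occurring in the scenarios. Set
$$\mathcal F=\mathcal F_0\cup\{h_g:g\text{ sparse}\}.$$

The teacher $h_g$ has zero loss on its dense group. Every other member of $\mathcal F$ has positive loss at $t_g$, so $h_g$ is the unique minimizer there.

The input has polynomial size. Its oracle can be implemented in polynomial time: minimize over $\mathcal F_0$ point by point, and compare with the teachers.

### B.3. Uncolorable Hypergraphs Expose a Group

Say that a predictor $\widehat f$ *exposes* a group made from $\pi_i$ if there is a rule $\sigma$ with $\mathrm{val}(\sigma,\pi_i)\ge U$ such that $[\widehat f(x)]=\sigma(D)$ at every core point $x=(D,v,j)$ of the group. There are constantly many types and representatives, so exposure can be checked using a fixed table.

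**Lemma 15.** *If $H$ is uncolorable and Lemma 14(b) holds, every predictor exposes a group in every block.*

**Proof.** Fix a block and a type $D$. Color $v$ by the most frequent value of $[\widehat f(D,v,j)]$ over $j\in[n]$. This value occurs for at least $n/q$ indices. Some edge $e_D$ is monochromatic. Let $\sigma(D)$ be its color.

Do this for each type, and extend $\sigma$ arbitrarily to a rule. Lemma 12 gives $i$ with $\mathrm{val}(\sigma,\pi_i)\ge U$. Apply Lemma 14(b) to the template $(i,(e_D)_D)$, choosing for slot $(D,h,v)$ the indices $j$ with $[\widehat f(D,v,j)]=\sigma(D)$. The resulting group is exposed. ∎

### B.4. Balanced Hypergraphs Allow Any Group to Be Targeted

Suppose that $H$ is balanced with coloring $\chi$, and that Lemma 14(a) holds. For each type $D$, choose $\varphi_D:[k]\to\mathcal A$ that maps the uniform distribution to $D$. Define $f^\circ\in\mathcal F_0$ in every block by
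$$f^\circ(D,v,j)=\varphi_D(\chi(v)).$$
For a uniform vertex $v$ of any edge, each color has probability at least $(1-1/Q)/k$. Hence the law of $\varphi_D(\chi(v))$ is within $1/Q$ of $D$ in total variation.

A *world* $\omega$ selects one sparse group in each block as a *target*. The other sparse groups are *ordinary*. Consider a point $x$ occupying slot $(D,h,v)$ in a group made from $\pi_i$.

- In a target, its label has the law of $y$ given $(D,h)$ under $\pi_i$.
- In an ordinary group, its label has the law of $y'$ given $(D,h)$ and $a=f^\circ(x)$ under $\pi_i$.

The learner's input is the same in all worlds.

**Lemma 16.** *Every world is an instance of Setting 1 with $M\le u/2+\eta$. If the scenarios are teacher-optimal, then $\Delta=0$. A predictor that exposes a target violates (2).*

**Proof.** Let $f_\omega\in\mathcal F_0$ agree with each target's teacher on that target's core points, and with $f^\circ$ elsewhere. This is well defined because the targets lie in different blocks.

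On a target, $f_\omega$ and the teacher both have loss $\frac12\mathbf E_{\pi_i}\ell(h,y)\le u/2$.

On an ordinary group, the total variation bound shows that $f^\circ$ and the teacher both have loss at most $(u+1/Q)/2$. By Lemma 14(a), $f_\omega$ differs from $f^\circ$ on at most two points of this group, each of mass at most $1/(2w)$. Its loss is therefore at most $u/2+3/(2Q)\le u/2+\eta$.

On a dense group, $f_\omega$ has loss at most $\eta$. Together these bounds give $M\le u/2+\eta$.

Any teacher other than $h_g$ has loss at least $\ell(a_1,y_0)/2$ on the sparse group $g$, because it predicts $a_1$ at $s_g$. By (4), $h_g$ is the best teacher for $g$, as Setting 1 requires. If the scenarios are teacher-optimal, $h_g$ minimizes the conditional loss at every point of $g$. Thus $\Delta=0$.

Finally, by (1), the loss of a predictor on an exposed target is at least $(U-\eta)/2$. By (4), this exceeds $\kappa M+\epsilon$. ∎

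### B.5. Completing the Proof

Suppose a learner satisfies (2) with probability at least $2/3$ in every world. Let $\mathcal E$ be the event that its output exposes a group in every block.

Choose the world uniformly at random. It is independent of the output. Given any output in $\mathcal E$, the probability that no target is exposed is at most
$$(1-1/N)^R\le e^{-5}<0.01.$$
Lemma 16 gives $2/3\le\Pr(\mathcal E^c)+0.01$. Thus, whenever $H$ is balanced and Lemma 14(a) holds,
$$\Pr(\mathcal E^c)\ge0.65.\tag{5}$$

**Unlimited time.** Here $k=1$, so every $w$-uniform hypergraph is balanced. Take the complete one on $qw$ vertices. It is uncolorable by the pigeonhole principle. Fix a block satisfying both parts of Lemma 14. Lemma 15 gives $\Pr(\mathcal E)=1$, contradicting (5).

**Polynomial time.** Given $H$, construct the input and run the learner for its allotted time, simulating the oracle. Accept if it returns a predictor for which $\mathcal E$ fails.

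If $H$ is balanced, Lemma 14 and (5) show that we accept with probability at least $0.98\cdot0.65>0.6$. If $H$ is uncolorable, Lemmas 14 and 15 show that we accept with probability at most $0.02$. Theorem 13 now gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

In both cases we used the learner's guarantee only on the worlds of Lemma 16. This also proves the assertion about $\Delta=0$. ∎

## Appendix C. Evaluating the Factors

### C.1. Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** Point masses show that $\rho\ge1$. For $\rho\le2$ we use the standard median argument. If $z$ minimizes $\mathbf E_D\ell(a,z)$, then
$$\ell(z,h)\le\mathbf E_D\ell(a,z)+\mathbf E_D\ell(a,h)\le2\,\mathbf E_D\ell(a,h).$$

*Upper bounds.* The triangle inequality gives $\kappa(\mathrm{id})\le3$. For $t>\rho$, choose $\sigma(D)$ with $\ell(\sigma(D),h)\le t\,\mathbf E_D\ell(a,h)$ for all $h$. Every scenario then satisfies
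$$\mathrm{val}(\sigma,\pi)\le t\,\mathbf E\ell(a,h)+\mathbf E\ell(h,y)\le(2t+1)\,\mathrm{cost}(\pi).$$

*Lower bounds.* Fix distinct points $b,b'$, and put $d=\ell(b,b')$. Given $D$ and $h$, put $\mu=\mathbf E_D\ell(a,h)$ and $\lambda=d/(d+\mu)$. Define a scenario $\pi_{D,h}$ as follows.

- With probability $\lambda$, use $D$ and $h$, draw $a\sim D$, let $y'$ equal $a$ or $h$ with equal probability, and let $y=h$.
- Otherwise use $\delta_b$, set both predictions and $y'$ to $b$, and let $y$ be uniform on $\{b,b'\}$.

When a label is uniform on two points, either point is an optimal prediction by the triangle inequality. So this scenario is teacher-optimal. Since $(1-\lambda)d=\lambda\mu$,
$$\mathrm{cost}(\pi_{D,h})=\frac{\lambda\mu}2,\qquad\mathrm{val}(\sigma,\pi_{D,h})\ge\lambda\,\ell(\sigma(D),h)+\frac{\lambda\mu}2.$$
If $\ell(\sigma(D),h)>t\mu$, the value exceeds $1+2t$ times the cost.

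For $0\le t<\rho$, every rule $\mathcal D\to\mathcal A$ has such a pair $(D,h)$, by the definition of $\rho$. For $0\le t<1$, every rule of the first two types has such a pair with $D=\delta_b$: take $h=b$ if $\sigma(b)\ne b$, and $h=b'$ otherwise. This proves the formulas, and Theorem 6 gives the lower bounds with $\Delta=0$.

For a finite metric, take $D$ uniform on a closest pair of points, at distance $d$. Any $z$ differs from some member $h$ of that pair. Then $\ell(z,h)\ge d=2\,\mathbf E_D\ell(a,h)$, so $\rho=2$. ∎

**Proof of Corollary 8.** Use these scenarios in Appendix B with $\kappa=c+1<5$. Choose $\eta$ so that also $C\eta\le\epsilon/2$.

In an ordinary group, the label at a core point equals $f^\circ(x)$ or $h_g(x)$ with equal probability. So $f^\circ$ is optimal, and $f_\omega$ has regret at most $1/w\le\eta$. Its regret is zero on targets and at most $\eta$ on dense groups. Thus every world has $\mathsf{OPT_R}\le\eta$ and $\Delta=0$.

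Since $L_g^*\le M$, the stated regret guarantee with accuracy $\epsilon/2$ would imply (2) in every world. Appendix B.5 rules this out. ∎

### C.2. Proofs of Propositions 9 and 10

**Proof of Proposition 9.** The constant pure scenario $a=h=y'=y$ has cost zero. Hence any rule with finite $\kappa(\sigma)$ satisfies $\sigma(a)=a$. This proves the first assertion.

Taking expectations in (3) gives $\kappa(\mathrm{id})\le\alpha+\beta+\gamma$. Conversely, suppose $\kappa=\kappa(\mathrm{id})$ is finite. Let $K\subset\mathbb R^4$ be the convex hull of the vectors
$$\big(\ell(a,y),\ \ell(a,y'),\ \ell(h,y'),\ \ell(h,y)\big).$$
This set is compact, and each of its points is the vector of expectations of a pure scenario. Therefore
$$\max_{z\in K}\ \min_{\substack{\alpha,\beta,\gamma\ge0\\\alpha+\beta+\gamma=\kappa}}(z_0-\alpha z_1-\beta z_2-\gamma z_3)\le0.$$
The minimax theorem gives one triple that works for all $z\in K$, which is (3). ∎

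**Proof of Proposition 10.** Suppose a randomized rule $\sigma$ has finite factor. In a component with an edge, choose a prediction $a$ whose neighborhood $\Gamma(a)$ has maximum size. Let $S\supseteq\Gamma(a)$ be the set of endpoints of walks $a,y',h,y$ in the zero graph.

Each such walk is a scenario of cost zero. Hence any $b$ in the support of $\sigma(a)$ satisfies $\Gamma(b)\supseteq S$. This $b$ lies in the same component, so maximality gives $S=\Gamma(a)$. Thus $\Gamma(a)$ is closed under two-step walks and contains every label of the component.

Conversely, suppose the graph condition holds. Map $a$ to a prediction $\sigma_0(a)$ adjacent to every label in its component, and map isolated predictions to themselves. If $d$ is the smallest positive loss, then
$$\ell(\sigma_0(a),y)\le\frac{\ell(a,y')+\ell(h,y')+\ell(h,y)}d.$$
Let $\sigma(D)$ be $\sigma_0$ applied to a most likely point of $D$.

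In any scenario, we can resample $y$ independently of $(a,y')$ given $(D,h)$ without changing cost or value. Given $(D,h,y)$, the prediction $a$ then equals the chosen most likely point with probability at least $1/|\mathcal A|$. So
$$\mathrm{val}(\sigma,\pi)\le|\mathcal A|\,\mathbf E\ell(\sigma_0(a),y)\le\frac{3|\mathcal A|}d\,\mathrm{cost}(\pi).$$
Thus $\kappa_{\rm poly}$ is finite, and so are the other two factors. ∎

### C.3. The Remaining Entries of Table 1

**Spheres.** Normalize the diameter to 1, and let $D$ be uniform on two antipodal points. Then $\mathbf E_D\ell(a,h)=1/2$ for all $h$, while every $z$ has distance 1 from its antipode. Thus $\rho=2$.

**Powers $0<p\le1$.** The loss is a metric. Taking $D$ uniform on $\{0,1\}$ gives $\rho\ge2^{1-p}$.

For any $D$, put $\mu(h)=\mathbf E_D|a-h|^p$. Consider the closed interval centered at $h$ with radius $(2^{1-p}\mu(h))^{1/p}$. We have $\mu(h)+\mu(h')\ge|h-h'|^p$. By convexity of $t\mapsto t^{1/p}$, the radii at $h$ and $h'$ sum to at least $|h-h'|$. These intervals and $[0,1]$ therefore intersect pairwise, so they have a common point. Hence $\rho=2^{1-p}$.

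**Powers $p\ge1$.** The constant scenario $(a,y',h,y)=(0,\frac13,\frac23,1)$ gives $\kappa(\mathrm{id})\ge3^p$. Let $\sigma(D)$ be the mean of $D$. The inequalities of Minkowski and Jensen give
$$\|\sigma(D)-y\|_p\le\|a-h\|_p+\|h-y\|_p\le3\,\mathrm{cost}(\pi)^{1/p}.$$
By Proposition 9, all three factors equal $3^p$.

**Asymmetric losses.** Up to scaling, both are
$$\ell(a,y)=r(y-a)_++(a-y)_+,$$
on $\{0,1\}$ for classification and on $[0,1]$ for quantiles. They satisfy $\ell(a,y)\le\ell(a,h)+\ell(h,y)$ and $\ell(y,a)\le r\ell(a,y)$. So (3) holds with coefficients $(1,r,1)$. On $[0,1]$, Jensen's inequality gives $\mathbf E\ell(\sigma(D),h)\le\mathbf E\ell(a,h)$ for the mean rule, so also $\kappa_{\rm poly}\le r+2$.

For lower bounds, identify a distribution on $\{0,1\}$ with its probability of 1. A rule with finite factor fixes 0 and 1. Suppose $\sigma(t_0)=0$ and $\sigma(t_1)=1$, with $t_0<t_1$. Mix the following three cases in proportion to their weights.

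| Weight | $D$ | $h$ | $y'$ | $y$ |
|---|---|---|---|---|
| $1/t_1$ | $t_1$ | $0$ | $0$ | $0$ |
| $1/(1-t_0)$ | $t_0$ | $1$ | $a$ | $1$ |
| $1$ | $1$ | $1$ | $1$ | $0$ |

Before normalization, each of the three expectations in the cost equals 1. By Cauchy–Schwarz,
$$\kappa(\sigma)\ge\frac1{t_1}+\frac r{1-t_0}+1\ge1+\frac{(1+\sqrt r)^2}{1+t_1-t_0}.$$
Taking $(t_0,t_1)=(0,1)$ gives a pure scenario and the lower bound $r+2$ for both losses. For a binary-valued rule on $\mathcal D$, every grid $\{0,1/n,\dots,1\}$ has consecutive points at which the rule changes from 0 to 1. Letting $n\to\infty$ gives $\kappa_{\rm poly}\ge1+(1+\sqrt r)^2$.

For the matching upper bound in binary classification, put $\alpha=1+\sqrt r$ and $\beta=\sqrt r\,\alpha$. Let $\sigma(D)=1$ exactly when $D(1)>1/\alpha$. We claim that
$$\ell(\sigma(D),h)\le\mathbf E\big[\alpha\ell(a,y')+\beta\ell(h,y')\mid D,h\big].$$

- If $\sigma(D)=1$ and $h=0$, the left side is 1. The event $a=1$ contributes at least $\alpha^{-1}\min\{\alpha,r\beta\}=1$ to the right side.
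- If $\sigma(D)=0$ and $h=1$, the left side is $r$. The event $a=0$ contributes at least $(1-\alpha^{-1})\min\{r\alpha,\beta\}=r$.

Otherwise the left side is zero. Taking expectations and adding $\mathbf E\ell(h,y)$ gives
$$\kappa(\sigma)\le\alpha+\beta+1=r+2+2\sqrt r.\qquad∎$$

## Appendix D. Proof of Theorem 11

Use the construction for unlimited time in Appendix B.5, where $N$ is a constant, but take $R=\lceil5N\eta^{-m}\rceil$ blocks. Modify each target so that a label follows its ordinary law with probability $\eta$, and its target law otherwise.

The teacher has loss at most $(u+1/Q)/2$ under either law, and $f_\omega$ agrees with it on the target. So each world remains valid and has $M\le u/2+\eta$. On an exposed target, the loss is at least $(1-\eta)(U-\eta)/2$. By (4), this still violates (2).

Choose the world uniformly. In each block, use $m$ independent coins to choose the label laws of the target's examples. Call a block *silent* if all its coins select the ordinary law. Blocks are silent independently with probability $\eta^m$, and independently of the world.

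Condition on the set of silent blocks and on the targets of all other blocks. The law of the entire sample no longer depends on the targets in silent blocks. These targets are therefore independent, uniform, and independent of the learner's output.

By Lemma 15, the output exposes a group in every block. The probability that it exposes no target is at most
$$\mathbf E\big[(1-1/N)^{\#\text{silent blocks}}\big]=(1-\eta^m/N)^R\le e^{-5}<0.01.$$
Some fixed world therefore makes the learner fail with probability at least $0.99$. Finally, $|\mathcal G|=2NR\le C^{m+1}$ for a constant $C$ depending only on $\ell$ and $\kappa$. ∎
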